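# The Limits of Adaptive Learning Rates for Follow-the-Perturbed-Leader with Heavy-Tailed Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-perturbed-leader (FTPL) is a simple bandit policy whose performance depends on a perturbation distribution and a learning rate. Lee, Honda, Ito and Kim (2026) used surrogate probabilities to design a learning rate with best-of-both-worlds (BOBW) guarantees for Pareto perturbations of every shape $\alpha>1$. As $\alpha\downarrow1$, their bounds grow faster than those of the corresponding Tsallis-entropy policy, a loss they attribute to the surrogates. We show that in the adversarial regime this loss is caused by the perturbation itself. For $\alpha\in[1,2]$, $K\ge3$ arms and $T\ge K^{100}$ rounds, the best worst-case regret over all learning rates is

$$\Theta\Big(\sqrt{KT\,\min\{\tfrac1{\alpha-1},\log K\}\,\min\{\tfrac1{\alpha-1},\log T\}}\Big).$$

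The lower bound covers non-monotone learning rates that use the exact probabilities. In particular, their adversarial bound is tight for large $K$. In the stochastic regime, by contrast, we remove the dependence on $\alpha$ from the coefficient of $\log T$. Finally, under a mild regularity condition, we show that FTPL can be tuned to BOBW if and only if the perturbation has a finite mean and some infinite moment.

## 1 Introduction

In the multi-armed bandit problem, an agent plays one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. The optimal regret is of order $\log T$ for i.i.d. losses (Lai and Robbins, 1985) and of order $\sqrt T$ for adversarial losses (Auer et al., 2002). A policy that attains both rates without knowing the regime has a best-of-both-worlds (BOBW) guarantee (Bubeck and Slivkins, 2012).

Follow-the-regularized-leader (FTRL) with the $\gamma$-Tsallis entropy is the standard example. A deterministic learning rate suffices for $\gamma=1/2$ (Zimmert and Seldin, 2021), and stability-penalty matching (SPM) handles every $\gamma\in(0,1)$ (Ito et al., 2024). Follow-the-perturbed-leader (FTPL) replaces the regularizer with random noise. Noise with tail index $\alpha$ is regarded as the counterpart of the Tsallis entropy with $\gamma=1-1/\alpha$ (Kim and Tewari, 2019; Lee et al., 2025), and BOBW guarantees for FTPL were first obtained at $\alpha=2$ (Honda et al., 2023; Lee et al., 2024).

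Lee et al. (2026) extended these guarantees to Pareto perturbations of every shape $\alpha>1$ by running SPM on computable surrogates of the arm-selection probabilities. For $\alpha\in(1,2]$, their bounds are

$$O\Big(\frac{\sqrt{KT}}{\alpha-1}\Big)\ \text{(adversarial)},\qquad O\Big(\frac{K\log T}{(\alpha-1)^2\Delta_{\min}}\Big)\ \text{(stochastic, leading term)},\tag{1}$$

where $\Delta_{\min}$ is the smallest gap. In both bounds, the factor depending on $\alpha$ is the square of the one known for FTRL. They ascribe the difference to the surrogates, which need not sum to one. This leaves open whether sharper surrogates, or the exact probabilities, would close the gap. It also leaves open which other perturbations a learning rate can make BOBW.

**Contribution.** We answer both questions. For $\alpha\in[1,2]$, write

$$\Lambda(n)=\min\{1/(\alpha-1),\ \log n\},\qquad 1/0=\infty.$$

We first prove that Pareto FTPL has adversarial regret $\Omega(\sqrt{KT\Lambda(K)\Lambda(T)})$ under every learning rate (Theorem 3). The rate may depend on the whole history, use exact probabilities, and move in either direction. Thus the first bound in (1) is tight once $K\ge e^{1/(\alpha-1)}$. Moreover, Pareto FTPL is worse than its FTRL counterpart by a factor of order at least $\sqrt{\Lambda(K)}$.

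We then give a surrogate-based learning rate that attains this lower bound and has stochastic regret $O(K(\log T+\Lambda(K)\Lambda(T))/\Delta_{\min})$ (Theorem 5). The factor $(\alpha-1)^{-2}$ in (1) therefore moves to an additive term. That term is necessary under self-bounding constraints.

Finally, we characterize the regular perturbation distributions that can be tuned to BOBW (Theorem 8). Among Pareto distributions, the range $\alpha>1$ cannot be enlarged, although some other distributions of tail index one do qualify.

The closest negative results we know concern quantities that appear in upper bounds. Ito et al. (2024) studied how well a learning rate can minimize the stability-penalty bound when its coefficients are given. Lee et al. (2025) showed that the usual stability estimates fail for certain symmetric heavy-tailed perturbations. Our lower bounds concern the regret itself. We allow non-monotone rates because they can be strictly more powerful, as Cesa-Bianchi et al. (2017) showed for Boltzmann exploration.

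## 2 Preliminaries

In this section, we define the class of policies and recall the surrogate probabilities.

### 2.1 Problem formulation

In round $t$, the environment chooses $\ell_t\in[0,1]^K$, and the agent draws $i_t$ from a distribution $w_t$ and observes $\ell_{t,i_t}$. We assume $K,T\ge3$. The pseudo-regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\langle\ell_t,w_t\rangle-\min_i\mathbb E\sum_{t=1}^T\ell_{t,i},$$

and $i^*$ denotes a minimizer. The $(\Delta,C,T)$ self-bounding constraint is $\mathrm{Reg}(T)\ge\mathbb E\sum_t\langle\Delta,w_t\rangle-C$, where $\Delta\in[0,1]^K$ vanishes exactly at $i^*$. We put $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. Stochastic instances with a unique optimal arm satisfy the constraint with $C=0$.

### 2.2 Follow-the-perturbed-leader

Let the perturbation distribution have density $f$ on $[0,\infty)$ and tail $S(x)=\Pr[r>x]$. The Pareto distribution of shape $\alpha$ has $S(x)=(1+x)^{-\alpha}$ for $x\ge0$. With fresh i.i.d. perturbations $r_{t,i}$, FTPL plays

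$$i_t=\arg\min_i\{\hat L_{t,i}-\beta_tr_{t,i}\},\qquad \hat L_t=\sum_{t'<t}\hat\ell_{t'},\qquad \hat\ell_{t,i}=\mathbb 1[i_t=i]\,\ell_{t,i}V_t .$$

A *learning-rate rule* is any way of choosing $\beta_t=1/\eta_t\in(0,\infty]$ from the past. It may depend on $T$. We write $w_t=\phi(\hat L_t/\beta_t)$ and call a minimizer of $\hat L_t$ a *leader*. Within a fixed round we drop the index $t$ and put $\lambda_i=(\hat L_i-\min_j\hat L_j)/\beta$.

Let $\mathbb E_t$ condition on everything before $r_t$ is drawn. We fix any estimator whose weights satisfy

$$V_t\ge1,\qquad \mathbb E_t[w_{t,i_t}V_t\mid i_t]\ge1-\tfrac1t,\qquad \mathbb E_t[(w_{t,i_t}V_t)^k\mid i_t]\le k!\quad(k\in\mathbb N).\tag{2}$$

This covers exact importance weighting $V_t=1/w_{t,i_t}$, geometric resampling (Neu and Bartók, 2016), and conditional geometric resampling (Chen et al., 2025). It also covers the truncated version used by Lee et al. (2026), whose relative bias is at most $1/t$ by their Appendix D.3. From (2),

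$$(1-\tfrac1t)\ell_{t,i}\le\mathbb E_t\hat\ell_{t,i}\le\ell_{t,i},\qquad \mathbb E_t\hat\ell_{t,i}^2\le2/w_{t,i},\qquad \mathbb E_t\hat\ell_{t,i}^3\le6/w_{t,i}^2.\tag{3}$$

The adversary is adaptive. It knows the past, including $\hat L_t$ and $\beta_t$, but not $r_t$. With exact weights and a deterministic rule, it needs only the past losses and plays, as in the model of Lee et al. (2026). With resampling, it also sees the past resampling counts. Our upper bounds hold against the same adversary.

### 2.3 Stability-penalty matching with surrogate probabilities

SPM starts from a regret bound of the form $\sum_t z_t/\beta_t+\sum_t(\beta_t-\beta_{t-1})h_t$ and chooses $\beta_t$ to balance the two sums. The stability coefficient $z_t$ bounds the sum of the relative sensitivities $-\partial_i\phi_i/\phi_i$. Lee et al. (2026) bound each sensitivity by $O(p_i^{1/\alpha})$ for $\alpha\le2$, using the surrogate

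$$p_i=\min\{(1+\lambda_i)^{-\alpha},\ 1/\sigma_i\},$$

where $\sigma_i$ is the rank of $\hat L_i$ in increasing order. The worst-case sum is $\sum_{n\le K}n^{-1/\alpha}=\Theta(K^{1-1/\alpha}\Lambda(K))$. The analogous sum for FTRL is $\sum_iw_i^{1/\alpha}\le K^{1-1/\alpha}$. The factor $\Lambda(K)$ is the loss in question.

## 3 Lower bound for Pareto perturbations

We first find states in which the rank term of the surrogate describes the true sensitivity. We then turn this sensitivity into regret. The proofs are in Appendix A.

### 3.1 The rank term is attained

The relevant states are staircases, in which about $n$ arms have scaled gap about $n^{1/\alpha}$ for many scales $n$ at once.

**Lemma 1.** *Consider Pareto perturbations with $\alpha\in[1,2]$, $K\ge20$ and $\lambda_1=0$. Partition the other arms into blocks of sizes $n_1,n_2,\dots$ with $n_{l+1}\ge2n_l$. Suppose that every arm $j$ of block $l$ satisfies $\lambda_j\ge100n_l^{1/\alpha}$ or $S(\lambda_j)\le K^{-2}$. Then, for $u\ge200$ and arms $i,i'\ne1$ with $\lambda_i\le\lambda_{i'}\le2u$,*

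$$w_i-w_{i'}\ge\frac{\lambda_{i'}-\lambda_i}{68u}\,w_i .$$

An arm on a low step wins mainly when no arm on a higher step draws a large perturbation. The higher steps therefore reduce its probability but have little effect on its relative sensitivity. In FTRL, they enlarge a common normalizing constant, which reduces both.

### 3.2 An adversary against arbitrary learning rates

Lemma 1 alone is not enough, because the agent can change $\beta_t$ to rescale the staircase or to stop sampling parts of it. We handle all such choices with one potential function.

Let $K\ge K_0$ for a large absolute constant $K_0$, and let $T\ge K^{100}$. Partition the arms into blocks $G_0,\dots,G_{m+1}$ of sizes $n_0,\dots,n_{m+1}$. Here $G_0=\{1\}$, the sizes $n_1<\dots<n_m$ are all the powers of two in $[\sqrt K,K/4]$, and $G_{m+1}$ holds the remaining $n_{m+1}\ge K/2$ arms. Define

$$Z=\sum_{k=1}^mn_k^{1-1/\alpha},\quad B=\sqrt{\frac{TZ}{K^{1/\alpha}\Lambda(T)}},\quad g=\frac ZB,\quad s=BK^{1/8},\quad M=T^{1/20},\quad\theta=\frac{2K}M .$$

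The target heights of the blocks in round $t$ are

$$x_0=0,\qquad x_k=200Bn_k^{1/\alpha}\ \ (1\le k\le m),\qquad x_{m+1}=200BK^{1/\alpha}\rho_t,\qquad\rho_t=\exp\frac{(t-1)\Lambda(T)}{100T}.$$

For $L\in\mathbb R^K$, let $\bar L_k$ be the mean of $L$ over $G_k$. For $1\le k\le m$, let $D_k(L)$ be the sum of the larger half of the entries in $G_k$ minus the sum of the smaller half. Set

$$\Psi_t(L)=(1-\theta)\,s\log\sum_{k=0}^{m+1}e^{(\bar L_k-x_k)/s}+\frac\theta K\sum_iL_i,\qquad \Phi_t(L)=\Psi_t(L)-\sum_{k=1}^m\frac{\min\{D_k(L),n_kB\}}{272x_k}.$$

**Lemma 2.** *There is an absolute constant $c>0$ with the following property. For $3\le t\le T$, every $\hat L_t$ and every $\beta_t\in(0,\infty]$, some $\ell_t\in\{0,\frac12,1\}^K$ satisfies*

$$\langle\ell_t,w_t\rangle-\mathbb E_t\big[\Phi_{t+1}(\hat L_{t+1})-\Phi_t(\hat L_t)\big]\ge cg.\tag{4}$$

The adversary has three moves:

1. If $w_t$ differs noticeably from $\nabla\Psi_t$, it charges an overplayed arm, in the spirit of Blackwell (1956).
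2. If they nearly agree and $\beta_t>B$, the last block has substantial weight, and the rise of its target height lowers the potential.
3. If they nearly agree and $\beta_t\le B$, the hypothesis of Lemma 1 must hold. The adversary then charges the more probable half of each step.

The idea of holding a bandit policy near a chosen state by feedback also appears in the lower bound for Exp3 of Dani and Hayes (2006). Summing (4), and treating $K<K_0$ separately, gives the main result.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $\alpha\in[1,2]$, $K\ge3$ and $T\ge K^{100}$, every learning-rate rule for Pareto FTPL admits an adversary with*

$$\mathrm{Reg}(T)\ge c\sqrt{KT\,\Lambda(K)\Lambda(T)}.$$

For $K\ge e^{1/(\alpha-1)}$, the right-hand side is $c\sqrt{KT}/(\alpha-1)$. In this range, no choice of surrogate or learning rate improves the adversarial bound of Lee et al. (2026, Theorem 4) by more than a constant.

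For comparison, FTRL with Tsallis exponent $1-1/\alpha$ has regret $O(\sqrt{KT/(\alpha-1)})$ (Abernethy et al., 2015; Ito et al., 2024). At $\alpha=1$, the lower bound is of order $\sqrt{KT\log K\log T}$, whereas the log-barrier achieves $O(\sqrt{KT\log T})$ (see Wei and Luo, 2018). The correspondence between the two families therefore does not preserve regret up to a universal constant.

## 4 A learning rate that attains the lower bound

We state the policy for a class of distributions, since Section 5 needs this generality. Suppose that $f>0$ on $(0,\infty)$, and define the *local shape* $\alpha(x)=(1+x)f(x)/S(x)$. Assume that for some $A\ge1$,

$$\alpha(x)\le A\quad\text{and}\quad(1+x')S(x')\le A(1+x)S(x)\qquad(0\le x\le x').\tag{5}$$

Pareto distributions with $\alpha\in[1,2]$ satisfy (5) with $A=2$. Put $z^*=\sum_{n\le K}n^{-1/\alpha}$ for these distributions, and $z^*=K$ for any other. With $U(u)=1+S^{-1}(u)$, define

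$$z(q)=\frac K{U(q/K)}+z^*q,\qquad h(q)=\int_{1/T}^qU(u/K)\,du,\qquad h^*=h(1+1/T).$$

Starting from $\beta_0=1$, the policy picks a leader $j$ at the start of round $t$ and sets

$$Q_t=\frac1T+\min\Big\{1,\sum_{i\ne j}S\Big(\frac{\hat L_{t,i}-\hat L_{t,j}}{\beta_{t-1}}\Big)\Big\},\qquad\beta_t^2=\beta_{t-1}^2+\min\Big\{\frac{z(Q_t)}{h(Q_t)},\,3\beta_{t-1}^2\Big\}.\tag{6}$$

Evaluating the surrogate at the previous learning rate and capping the update are ideas of Lee et al. (2026). A truncated sum of this kind also appears in Lee and Yoo (2026). For Pareto perturbations, (6) has a closed form and takes $O(K)$ time. Unlike the rule of Lee et al. (2026), it uses the horizon.

**Lemma 4.** *Under (5), FTPL with (6) satisfies $\mathrm{Reg}(T)=O(\sqrt{z^*h^*T})$ against every adversary. Under a $(\Delta,C,T)$ self-bounding constraint,*

$$\mathrm{Reg}(T)=O\Big(\frac\omega{\Delta_{\min}}+\sqrt{\frac{C\omega}{\Delta_{\min}}}\Big),\qquad\omega=K\log T+z^*h^*.\tag{7}$$

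*The constants depend only on $A$ and on a lower bound for $\mathbb E(1+r)^{-A}$.*

The proof is in Appendix B. Following Ito et al. (2024), it groups the rounds by the dyadic scale of the penalty. The improvement comes from counting these scales. As $\alpha\downarrow1$, each scale costs more but there are fewer of them, and the two effects cancel.

For Pareto perturbations with $\alpha\in[1,2]$, we have $z^*=O(K^{1-1/\alpha}\Lambda(K))$, $h^*=O(K^{1/\alpha}\Lambda(T))$ and $\mathbb E(1+r)^{-2}\ge1/3$. Lemma 4 therefore gives the following.

**Theorem 5.** *For $\alpha\in[1,2]$, Pareto FTPL with (6) has adversarial regret $O(\sqrt{KT\Lambda(K)\Lambda(T)})$. It simultaneously satisfies the regret bound in (7) with*

$$\omega=K\big(\log T+\Lambda(K)\Lambda(T)\big).$$

*All constants are absolute.*

For every fixed $\alpha\in(1,2]$, the coefficient of $\log T$ in the stochastic regime is thus $O(K/\Delta_{\min})$. This removes the factor $(\alpha-1)^{-2}$ from (1), and it also avoids the factor $(\alpha-1)^{-1}$ in the FTRL bound of Ito et al. (2024).

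Both terms of $\omega$ are needed. The first is required by the lower bound of Lai and Robbins (1985) for equal gaps. For the second, let $R$ be the lower bound in Theorem 3 and put $\Delta_i=R/T$ for $i\ne i^*$. The adversary of that theorem satisfies the $(\Delta,0,T)$ constraint and forces regret at least $R=c^2K\Lambda(K)\Lambda(T)/\Delta_{\min}$.

## 5 Perturbations that can be tuned to BOBW

We call a distribution on $[0,\infty)$ *regular* if $f$ is continuous on $[0,\infty)$, positive on $(0,\infty)$, and $\alpha(x)$ is monotone for large $x$. Examples include the Pareto, Fréchet, exponential and half-normal distributions. We show that both very heavy and very light tails defeat every learning rate. The proofs are in Appendix C.

**Lemma 6.** *For a regular distribution and any $B$ with $20K\log T\le B\le\sqrt T$, every learning-rate rule admits an adversary with*

$$\mathrm{Reg}(T)\ge c\min\Big\{\frac TB,\ B\int_3^{T/B}S(x)\,dx\Big\}.$$

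*Here $c>0$ depends only on $K$ and on lower bounds for $1-S(1)$ and $\min_{[1,3]}f$.*

**Lemma 7.** *For a regular distribution with $\alpha(x)\to\infty$, consider the constant losses $\ell_t=(0.99,1,\dots,1)$. The infimum of $\mathrm{Reg}(T)/\log T$ over all learning-rate rules tends to infinity as $T\to\infty$.*

Together with Lemma 4, these give a characterization.

**Theorem 8.** *Fix $K\ge3$ and a regular perturbation distribution. The following are equivalent.*

1. *There are learning-rate rules, one for each horizon, with regret $O(\sqrt T)$ against all adversaries and $O(\log T)$ on every stochastic instance with a unique optimal arm.*
2. *$\mathbb E\,r<\infty$, and $\mathbb E\,r^p=\infty$ for some finite $p$.*

The Pareto shapes that can be tuned to BOBW are therefore exactly those treated by Lee et al. (2026). For $\alpha<1$, Lemma 6 with $B=T^{\alpha/(1+\alpha)}$ gives regret $\Omega(T^{1/(1+\alpha)})$. At tail index one, the mean decides: $S(x)=1/(1+x)$ cannot be tuned to BOBW, while $S(x)=1/((1+x)\log^2(e+x))$ can.

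## 6 Conclusion and future work

We determined the best adversarial regret that a learning rate can give to Pareto FTPL with $\alpha\in[1,2]$. The rank term of the surrogate probability reflects a real sensitivity of FTPL, and an adversary can convert it into regret. The dependence on $\alpha$ can nevertheless be removed from the leading stochastic term. We also identified the regular perturbations that admit a BOBW learning rate.

Theorem 3 and Lemma 6 use adaptive adversaries, and we do not know whether they hold against oblivious ones. We have not optimized the constants or the condition $T\ge K^{100}$. It would also be interesting to know whether staircase states affect FTPL under other feedback models.

## Appendix A. Proofs for the Pareto lower bound

### A.1 Basic inequalities

Let $Y_i=\max_{j\ne i}(r_j-\lambda_j)$. This is nonnegative whenever some arm other than $i$ is a leader. For any perturbation distribution,

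$$w_i=\mathbb E\,S(\lambda_i+Y_i)\le S(\lambda_i).\tag{8}$$

If $\lambda_i\le\lambda_{i'}$, exchanging $r_i$ and $r_{i'}$ shows that $w_{i'}\le\Pr[r_i>\lambda_{i'}+Y_i]$. Hence

$$w_i-w_{i'}\ge\mathbb E\big[S(\lambda_i+Y_i)-S(\lambda_{i'}+Y_i)\big]\ge0.\tag{9}$$

In particular, a leader has probability at least $1/K$. Pareto tails also satisfy $S(x+y)\ge S(x)S(y)$ for $x,y\ge0$. As observed by Lee et al. (2026), this gives

$$w_i\ge S(\lambda_i)\,\mathbb E\,S(\max_{j\ne i}r_j)=S(\lambda_i)/K.\tag{10}$$

### A.2 Proof of Lemma 1

Let $H$ be the distribution function of $Y_i$. For $y\ge u$,

$$\frac{yH'(y)}{H(y)}=\sum_{j\ne i}\frac{yf(y+\lambda_j)}{1-S(y+\lambda_j)}\le4\sum_j\frac y{(1+y+\lambda_j)^{\alpha+1}}.$$

Arm 1 contributes at most $1/200$ to the last sum. The arms with $S(\lambda_j)\le K^{-2}$ contribute at most $1/K$ in total.

For the remaining arms, put $a_l=100n_l^{1/\alpha}$, so that $n_l\le a_l^\alpha/100$ and $a_{l+1}\ge\sqrt2a_l$. They contribute at most

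$$\frac1{100}\sum_l\frac{a_l^\alpha y}{(y+a_l)^{\alpha+1}}\le\frac1{100}\sum_l\min\Big\{\frac{a_l}y,\frac y{a_l}\Big\}\le\frac1{100}\cdot\frac2{1-2^{-1/2}}<\frac7{100}.$$

Thus $yH'(y)/H(y)\le1/2$, and so $H(y)\le H(u)\sqrt{y/u}$ for $y\ge u$. It follows that

$$\mathbb E[S(\lambda_i+Y_i);Y_i>u]\le\int_u^\infty y^{-\alpha}\frac{H(u)}{2y}\sqrt{\frac yu}\,dy\le H(u)u^{-\alpha}.$$

On $\{Y_i\le u\}$, we have $1+\lambda_i+Y_i\le1+\lambda_{i'}+Y_i\le4u$. Hence $\mathbb E[S(\lambda_i+Y_i);Y_i\le u]\ge H(u)u^{-\alpha}/16$. By (8), this part of the expectation is at least $w_i/17$. On the same event, $\alpha\ge1$ gives

$$S(\lambda_i+Y_i)-S(\lambda_{i'}+Y_i)\ge S(\lambda_i+Y_i)\frac{\lambda_{i'}-\lambda_i}{1+\lambda_{i'}+Y_i}\ge S(\lambda_i+Y_i)\frac{\lambda_{i'}-\lambda_i}{4u}.$$

Now apply (9). ∎

### A.3 Proof of Lemma 2

Here $c$ denotes positive absolute constants that do not depend on $K_0$. For large $K_0$, the definitions give

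$$M\ge K^5,\quad B\ge\sqrt{\frac T{K\log T}}\ge M^9,\quad g=\frac{\Lambda(T)K^{1/\alpha}B}T\le M^{-8},\quad \frac{x_k}s\ge200K^{1/8}\ \ (k\ge1).$$

They also give $1\le\rho_t\le M^{1/5}$ and $\rho_t^{\alpha-1}\le e$.

Write $L=\hat L_t$. Let $\pi_k\propto e^{(\bar L_k-x_k)/s}$ be normalized to sum to one, and let $v=\nabla\Psi_t(L)$. Then $v$ is a probability vector with

$$v_i=(1-\theta)\pi_k/n_k+2/M\qquad(i\in G_k).$$

The function $\xi\mapsto\log(1-\pi_k+\pi_ke^\xi)$ has second derivative at most $\pi_k$ at zero. Its second and third derivatives are at most one everywhere. Taylor's theorem therefore gives, for $i\in G_k$ and $y\ge0$,

$$\Psi_t(L+ye_i)-\Psi_t(L)-v_iy\le\min\Big\{\frac{y^2}{2s},\ \frac{v_iy^2}{2n_ks}+\frac{y^3}{6s^2}\Big\}.\tag{11}$$

Call the left-hand side of (4) the *gain*. Since $\Phi_{t+1}\le\Phi_t$, replacing $\Phi_{t+1}$ by $\Phi_t$ can only reduce it. We make this replacement in Cases 1 and 3.

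**Case 1: $w_i\ge v_i+M^{-7}$ for some $i$.** Take $\ell_t=e_i$. Each $D_k$ is 1-Lipschitz in each coordinate, and $w_i\ge2/M$. By (3) and (11), the gain is at least

$$M^{-7}-\frac1{sw_i}-\frac1B\ge M^{-8}\ge g.$$

If Case 1 fails, then, since $w$ and $v$ both sum to one,

$$|w_i-v_i|\le M^{-6}\quad\text{and}\quad w_i\ge v_i/2\ge1/M\qquad\text{for all }i.\tag{12}$$

**Case 2: (12) holds and $\beta>B$.** Take $\ell_t=0$. We first bound $\pi_{m+1}$ from below.

Some block $k$ has $\pi_k/n_k\ge1/K$. Then $\pi_{m+1}/\pi_k\le K$, so

$$\bar L_{m+1}\le\bar L_k+x_{m+1}+s\log K\le\bar L_k+2x_{m+1}.$$

Let $i$ minimize $L$ over $G_{m+1}$, and let $i'$ maximize $L$ over $G_k$. Then $\lambda_i\le\lambda_{i'}+2x_{m+1}/B$. Also $w_{i'}\ge v_{i'}/2\ge1/(2K)$, so (8) gives $1+\lambda_{i'}\le(2K)^{1/\alpha}$.

With probability at least $1/2$, all perturbations other than $r_i$ are at most $(2K)^{1/\alpha}$. Therefore

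$$w_i\ge\tfrac12\big(1+\lambda_i+(2K)^{1/\alpha}\big)^{-\alpha}\ge\tfrac12(3x_{m+1}/B)^{-\alpha}\ge\frac c{K\rho_t}.$$

The last quantity is at least $cM^{-2/5}\ge6/M$. Hence $\pi_{m+1}/n_{m+1}\ge w_i-3/M\ge w_i/2$, and so $\pi_{m+1}\ge c/\rho_t$.

Between rounds $t$ and $t+1$, the height $x_{m+1}$ rises by at least $x_{m+1}\Lambda(T)/(100T)=2\rho_tg$. During the first $2\rho_tg\le s$ of this rise, $\pi_{m+1}$ falls by a factor of at most $e$. The gain is thus at least $(1-\theta)\,2\rho_tg\,\pi_{m+1}/e\ge cg$.

**Case 3: (12) holds and $\beta\le B$.** We verify the hypothesis of Lemma 1 in three steps.

*Step 1: entries of $L$ in the same block differ by at most $B$.* Let $i,i'$ lie in one block, with $d=\lambda_{i'}-\lambda_i>0$. By (8) and (12), $S(\lambda_{i'})\ge1/M$. Hence $1+\lambda_{i'}\le M$ and $\Pr[Y_i\ge0]\ge1/M$. Also $\Pr[Y_i>2KM]\le1/(2M)$.

On $\{0\le Y_i\le2KM\}$, the density is at least $(3KM)^{-3}$ throughout $[\lambda_i+Y_i,\lambda_{i'}+Y_i]$. Since $v_i=v_{i'}$, (9) and (12) give

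$$2M^{-6}\ge w_i-w_{i'}\ge\frac d{54K^3M^4}.$$

Thus $d\le1$, and $L_{i'}-L_i\le\beta\le B$.

*Step 2: arm 1 is the leader, and $L_i-L_1\le2x_k$ for $i\in G_k$, $k\ge1$.* Let $j\in G_k$ be a leader. Since $w_j\ge1/K$, (12) gives $\pi_k\ge1/(2K)$. If $k\ge1$, Step 1 then yields

$$L_j\ge\bar L_k-B\ge L_1+x_k-s\log(2K)-B>L_1,$$

a contradiction. So $j=1$ and $\pi_0\ge1/(2K)$. For any $i\in G_k$ with $k\ge1$, it follows that $L_i-L_1\le x_k+s\log(2K)+B\le2x_k$.

*Step 3: each $j\in G_k$, $k\ge1$, has $\lambda_j\ge100n_k^{1/\alpha}$ or $S(\lambda_j)\le K^{-2}$.* The first alternative holds if $L_j-L_1\ge x_k/2$. Otherwise, Step 1 gives $\bar L_k-x_k-L_1\le-x_k/4$, so $\pi_k\le e^{-K^{1/8}}$. Then $w_j\le\pi_k+3/M\le K^{-3}$, and (10) gives the second alternative.

We now choose the losses. For $1\le k\le m$, let $G_k^-$ be the half of $G_k$ with the smaller entries of $L$. Give loss $1$ to $G_k^-$ and loss $0$ to the rest of $G_k$. Give loss $1/2$ to $G_0$ and $G_{m+1}$. Since $v$ is constant on blocks, $\langle\ell_t,v\rangle=1/2$.

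Let $i_k$ minimize $L$ over $G_k\setminus G_k^-$, and put $W_k=\sum_{i\in G_k^-}w_i(L_{i_k}-L_i)$. By (9) and Lemma 1 with $u=x_k/\beta$,

$$\langle\ell_t,w\rangle\ge\frac12+\frac12\sum_{k=1}^m\sum_{i\in G_k^-}(w_i-w_{i_k})\ge\frac12+\sum_{k=1}^m\frac{W_k}{136x_k}.\tag{13}$$

The value $D_k$ is the largest difference of sums over all splits of $G_k$ into equal halves. If $L_i$ grows by $y$ for some $i\in G_k^-$, exchanging $i$ and $i_k$ shows that $D_k$ grows by at least $y-2(L_{i_k}-L_i)$.

By Step 1, $D_k(L)+B\le n_kB$. The capped value therefore grows by at least $\min\{y,B\}-2(L_{i_k}-L_i)$. Using $\min\{y,B\}\ge y-y^2/B$, (3) and $t\ge3$, we get

$$\mathbb E_t\min\{D_k(\hat L_{t+1}),n_kB\}-D_k(L)\ge\frac{n_k}2\Big(1-\frac1t-\frac{2M}B\Big)-2W_k\ge\frac{n_k}4-2W_k.\tag{14}$$

Finally, (3), (11), (12) and $1\le m\le Z$ give

$$\mathbb E_t\Psi_t(\hat L_{t+1})-\Psi_t(L)\le\frac12+\frac{2(m+2)}s+\frac{KM^2}{s^2}\le\frac12+7K^{-1/8}g.\tag{15}$$

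When (13)–(15) are combined, the terms $W_k$ cancel. The gain is at least

$$\sum_{k=1}^m\frac{n_k}{1088x_k}-7K^{-1/8}g=\Big(\frac1{217600}-7K^{-1/8}\Big)g\ge cg$$

for large $K_0$. ∎

### A.4 Proof of Theorem 3

Let $K\ge K_0$. Use zero losses in the first two rounds and the losses of Lemma 2 afterwards. Summing gives

$$\mathbb E\sum_t\langle\ell_t,w_t\rangle\ge cg(T-2)+\mathbb E\,\Phi_{T+1}(\hat L_{T+1})-\Phi_1(0).$$

We have $\Phi_1(0)\le sKe^{-K^{1/8}}\le B$ and $\Phi_{T+1}(L)\ge(1-\theta)L_1+\frac\theta K\sum_iL_i-K$. By (3),

$$\mathbb E\,\Phi_{T+1}(\hat L_{T+1})\ge\min_i\mathbb E\sum_t\ell_{t,i}-(1+\log T)-K.$$

Hence $\mathrm{Reg}(T)\ge cg(T-2)-2B$. Since $gT\ge\sqrt KB$, this is $\Omega(gT)$ for large $K_0$.

Now $m=\Theta(\log K)$ and $n_m\ge K/8$. The largest $\min\{m,\lceil1/(\alpha-1)\rceil\}$ terms of $Z$ are each at least $\frac12(K/8)^{1-1/\alpha}$. Thus $Z=\Omega(K^{1-1/\alpha}\Lambda(K))$, and

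$$gT=\sqrt{TZK^{1/\alpha}\Lambda(T)}=\Omega\big(\sqrt{KT\Lambda(K)\Lambda(T)}\big).$$

For $3\le K<K_0$, apply Lemma 6 with $B=\sqrt{T/\Lambda(T)}$. Its constant is uniform over these $K$ and over $\alpha\in[1,2]$. Since $\int_3^{\sqrt T}S=\Omega(\Lambda(T))$, the regret is $\Omega(\sqrt{T\Lambda(T)})$. This is the claim for bounded $K$. ∎

## Appendix B. Proof of Lemma 4

### B.1 Properties of the surrogate

The bound $\alpha(x)\le A$ implies

$$f(x)\le\frac{AS(x)}{1+x},\qquad S(x')\ge\Big(\frac{1+x}{1+x'}\Big)^AS(x)\qquad(0\le x\le x').\tag{16}$$

Fix a round with leader $j$. Put $\Sigma=\sum_{i\ne j}S(\lambda_i)$ and $P_t=1/T+\min\{1,\Sigma\}$. By (16),

$$1-w_j=\mathbb E\Big[1-\prod_{i\ne j}\big(1-S(\lambda_i+r_j)\big)\Big]\ge\mathbb E\big[1-e^{-(1+r_j)^{-A}\Sigma}\big].$$

Together with (8), this gives

$$\tfrac12\mathbb E[(1+r)^{-A}]\min\{1,\Sigma\}\le1-w_j\le\min\{1,\Sigma\}.\tag{17}$$

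Write $z_t=z(Q_t)$ and $h_t=h(Q_t)$, and note that $z_t\le4z^*$. Since $\beta_{t-1}\le\beta_t\le2\beta_{t-1}$, (16) gives $Q_t\le P_t$ and $P_t-1/T\le2^A(Q_t-1/T)$. Concavity of $h$ then gives $h(P_t)=O(h_t)$.

The second part of (5) says that $uU(u)\le Au'U(u')$ for $u\le u'$. As $U$ is decreasing,

$$\frac1{U(u)}\le\frac{1+Au/u_0}{U(u_0)}\qquad(0<u,u_0\le1).\tag{18}$$

In particular, $z(P_t)=O(z_t)$.

### B.2 Regret decomposition and the penalty term

We use the standard potential argument, restricted to an event so that the mean may be infinite. Let $E=\{S(r_i)\ge\frac1{KT}\text{ for all }i\}$, so that $\Pr[E^c]\le1/T$. Define

$$\Gamma(L,\beta)=\mathbb E\big[\mathbb 1_E\min_i\{L_i-\beta(r_i-r_{i^*})\}\big],$$

and let $I$ be the minimizing arm. The function $\Gamma$ is concave, and $\Gamma(L,\beta)\le L_{i^*}$ for $L\ge0$. Its derivative in $L_i$ is $\tilde\phi_i(L/\beta)=\Pr[I=i,\,E]$.

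Each $S(r_i)$ is uniform on $[0,1]$, and $r_i\le U(S(r_i))$. Exchangeability, monotonicity of $U$ and Jensen's inequality give

$$-\partial_\beta\Gamma=\mathbb E[\mathbb 1_E(r_I-r_j)]\le\sum_{i\ne j}\int_{1/(KT)}^{1/(KT)+w_i}U(u)\,du\le h\big(\tfrac1T+1-w_j\big).$$

Consequently $\Gamma(0,1)\ge-h^*$. By concavity and (17),

$$\Gamma(\hat L_t,\beta_t)-\Gamma(\hat L_t,\beta_{t-1})\ge-(\beta_t-\beta_{t-1})h(P_t),$$

$$\Gamma(\hat L_{t+1},\beta_t)-\Gamma(\hat L_t,\beta_t)\ge\langle\hat\ell_t,\tilde\phi(\hat L_{t+1}/\beta_t)\rangle.$$

Increasing $L_i$ reduces $\tilde\phi_i$ by no more than it reduces $\phi_i$, and $\sum_i(\phi_i-\tilde\phi_i)\le1/T$. Summing over $t$ and using (3), we obtain

$$\mathrm{Reg}(T)\le\mathbb E\sum_t\big[\mathrm{stab}_t+(\beta_t-\beta_{t-1})h(P_t)\big]+h^*+2+\log T,\tag{19}$$

where $\mathrm{stab}_t=\langle\hat\ell_t,\phi(\hat L_t/\beta_t)-\phi(\hat L_{t+1}/\beta_t)\rangle$. By (6), $(\beta_t-\beta_{t-1})h_t\le z_t/\beta_t$, so each penalty term is $O(z_t/\beta_t)$.

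### B.3 The stability term

We show that $\mathbb E_t\,\mathrm{stab}_t=O(z(P_t)/\beta_t)$. For $i\ne j$, let

$$\kappa_i=\frac1{w_i}\,\mathbb E\frac{S(\lambda_i+Y_i)}{1+\lambda_i+Y_i}\le\frac1{1+\lambda_i}=\frac1{U(S(\lambda_i))}.$$

By (8) and (16), $\phi_i(\lambda)-\phi_i(\lambda+ye_i)\le Ayw_i\kappa_i$. By (3), arm $i$ therefore contributes at most $2A\kappa_i/\beta_t$. Since $f\le AS$, the leader contributes at most $2A/\beta_t$ by the same argument.

We claim that $\sum_{i\ne j}\kappa_i\le2z^*$. This is immediate when $z^*=K$. For Pareto perturbations it follows from the rank bound of Lee et al. (2024, 2026). We give a short proof that includes $\alpha=1$.

Let $\xi=S(\lambda_i+Y_i)=\min_{l\ne i}\xi_l$, where $\xi_l=S(r_l+\lambda_i-\lambda_l)$. If $\lambda_l\le\lambda_i$, then $\xi_l$ has density $(1-(\lambda_i-\lambda_l)u^{1/\alpha})^{-\alpha-1}\ge1$ on its support, and $\Pr[\xi_l>u]\le1-u$. Its hazard rate is thus at least $1/(1-u)$.

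By independence, $\Pr[\xi>u]=(1-u)^{\sigma_i-1}R(u)$ for a non-increasing function $R$. Jensen's inequality and Chebyshev's integral inequality give

$$\kappa_i^\alpha=\Big(\frac{\mathbb E\xi^{1+1/\alpha}}{\mathbb E\xi}\Big)^\alpha\le\frac{\mathbb E\xi^2}{\mathbb E\xi}=\frac{2\int_0^1u(1-u)^{\sigma_i-1}R(u)\,du}{\int_0^1(1-u)^{\sigma_i-1}R(u)\,du}\le\frac2{\sigma_i+1},$$

which proves the claim.

**When $\Sigma>1/2$.** The total contribution is $O(z^*/\beta_t)$, and $z(P_t)\ge z^*/2$.

**When $\Sigma\le1/2$.** Applying (18) with $u_0=P_t/K$ gives $\sum_{i\ne j}\kappa_i\le(1+A)K/U(P_t/K)$. It remains to bound the contribution of the leader.

If the leader wins at $\lambda$ but not at $\lambda+ye_j$, then some $r_i$ with $i\ne j$ lies in $[r_j+\lambda_i-y,\,r_j+\lambda_i]$. By (16),

$$\phi_j(\lambda)-\phi_j(\lambda+ye_j)\le Ay(1+y)^A\Sigma.$$

Here $y=\hat\ell_{t,j}/\beta_t$ and $\beta_t\ge1$. Since $w_j\ge1/2$, (2) bounds every moment of $\hat\ell_{t,j}$ by a constant. The leader thus contributes $O(\Sigma/\beta_t)=O(z(P_t)/\beta_t)$.

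Substituting into (19), and using $z(P_t)=O(z_t)$, we obtain

$$\mathrm{Reg}(T)=O\Big(\mathbb E\sum_t\frac{z_t}{\beta_t}+h^*+\log T\Big).\tag{20}$$

### B.4 Adversarial regime

Rounds with $\beta_t=2\beta_{t-1}$ contribute at most $4z^*$ to the sum in (20), by a geometric series. Let $\mathcal T$ be any set of the other rounds on which $h_t\le\bar h$. For $t\in\mathcal T$, (6) gives $\beta_t^2\ge\sum_{t'\in\mathcal T,\,t'\le t}z_{t'}/\bar h$. Hence

$$\sum_{t\in\mathcal T}\frac{z_t}{\beta_t}\le2\sqrt{\bar h\sum_{t\in\mathcal T}z_t}.\tag{21}$$

Taking $\bar h=h^*$ gives $\mathrm{Reg}(T)=O(\sqrt{z^*h^*T}+z^*h^*)$, because $z^*,h^*\ge1$. The second term can be dropped since $\mathrm{Reg}(T)\le T$.

### B.5 Adversarial regime with a self-bounding constraint

For $k\ge0$, define $q_k\in(1/T,1+1/T]$ by $h(q_k)=2^{-k}h^*$. Put $d_k=\log(q_{k+1}/q_{k+2})$, so that $\sum_kd_k\le\log(T+1)$.

Let $\mathcal T_k$ contain the rounds with $\beta_t<2\beta_{t-1}$ and $q_{k+1}<Q_t\le q_k$. For $t\in\mathcal T_k$, the second part of (5) gives

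$$2^{-k-2}h^*=\int_{q_{k+2}}^{q_{k+1}}uU(u/K)\frac{du}u\le A\,Q_tU(Q_t/K)\,d_k.$$

Therefore $2^{-k}h^*z_t\le(4AKd_k+2^{-k}h^*z^*)Q_t$. Applying (21) to each $\mathcal T_k$, and then the Cauchy–Schwarz inequality, gives

$$\sum_k\sum_{t\in\mathcal T_k}\frac{z_t}{\beta_t}\le2\sqrt{\big(4AK\log(T+1)+2z^*h^*\big)\sum_tQ_t}.$$

A leader has the largest probability, so $1-w_{t,j}\le1-w_{t,i^*}\le\langle\Delta,w_t\rangle/\Delta_{\min}$. By (17) and the self-bounding constraint,

$$\mathbb E\sum_tQ_t\le1+O\big((\mathrm{Reg}(T)+C)/\Delta_{\min}\big).$$

With (20) and Jensen's inequality, we obtain

$$\mathrm{Reg}(T)=O\Big(\sqrt{\omega(\mathrm{Reg}(T)+C)/\Delta_{\min}}+\omega\Big).$$

Solving for $\mathrm{Reg}(T)$ proves (7). ∎

## Appendix C. Proofs for general perturbations

### C.1 Proof of Lemma 6

In each round, label arms $1,2$ as $a,b$ so that $D=\hat L_b-\hat L_a\ge0$. The adversary uses two kinds of rounds.

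- If $\beta\le B$ and $a$ is a leader, it plays a *switch round*: $\ell_a=1$, $\ell_b=0$, and all other losses are $1/2$.
- Otherwise, it plays a *push round*: $\ell_1=\ell_2=0$, and all other losses are $1$.

We measure regret against the average of arms 1 and 2, which gives a lower bound on $\mathrm{Reg}(T)$. A switch round contributes $(w_a-w_b)/2\ge0$. A push round contributes $\sum_{i\ge3}w_i\ge0$. Let $N$ be the number of switch rounds.

**When $\mathbb EN\ge T/4$.** Exchanging $r_a$ and $r_b$ shows that $w_b\le\Pr[a\text{ wins},\,r_a>r_b]$. In a switch round, $a$ also wins on the event

$$r_a\in[1,2],\qquad r_a<r_b<r_a+\min\{1,D/B\},\qquad r_i<1\ \ (i\ge3).$$

Thus $w_a-w_b\ge c/B$ whenever $D\ge1/2$.

The value $D$ changes only when $a$ is played in a switch round. It then becomes $D'=|D-V_t|$, and $D+D'\ge V_t\ge1$. Of any two consecutive such plays, at least one therefore occurs with $D\ge1/2$. The expected number of such plays is at least $T/(4K)$, so the regret is at least $cT/B$.

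**When $\mathbb EN<T/4$.** With probability at least $1/2$, there are at least $T/2$ push rounds.

Let $V^*$ be the largest weight $V_t$ over the plays of $a$ in switch rounds, or zero if there are none. At these plays $w_a\ge1/K$, so (2) gives $\mathbb E_t[e^{V_t/(2K)}\mid i_t=a]\le2$. Hence $\mathbb EV^*\le2K\log(1+2T)$.

Put $y=\hat L_3-\hat L_a$. By induction, $D\le V^*$ at all times. Also $y\ge-V^*$, because $y$ decreases only in a switch round, from a nonnegative value, and by at most $V^*$. By (3), the process

$$y-D/2=\hat L_3-(\hat L_1+\hat L_2)/2$$

has conditional drift at most $1$ in a push round and at most $1/t$ in a switch round.

Fix $n\le T/2$. Stop at the start of the $n$-th push round, or at time $T+1$ if there is none. At this time,

$$\mathbb E[y+V^*]\le n+1+\log T+\tfrac32\mathbb EV^*\le n+B/4.$$

By Markov's inequality, $y\le4n+B$ with probability at least $3/4$. So with probability at least $1/4$, the $n$-th push round exists and starts with $y\le4n+B$.

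In such a round, either an arm $i\ge3$ is a leader, which contributes at least $1/K$, or $\beta>B$. In the latter case, arm 3 beats arms 1 and 2 whenever $r_1,r_2\le1$ and $r_3>2+4n/B$. Hence

$$\mathrm{Reg}(T)\ge c\sum_{n\le T/2}S(2+4n/B)\ge\frac{cB}4\int_3^{T/B}S(x)\,dx.\qquad∎$$

### C.2 Proof of Lemma 7

Suppose that $\mathrm{Reg}(T)\le C_0\log T$ for some rules along a sequence of horizons tending to infinity. Let $N$ count the plays of arms other than 1, so that $\mathbb EN\le100C_0\log T$.

There are $\Omega(\log T)$ disjoint dyadic intervals $[\tau,2\tau)$ with $\sqrt T\le\tau\le T/2$. Fix one in which the expected number of these plays is at most $n$, where $n\ge1$ depends only on $C_0$.

Let $N'$ count the rounds in which arm 1 is not the unique leader. In these rounds $w_1\le1/2$, so $\mathbb EN'\le2\mathbb EN$. Consider the last round up to $t$ in which arm 1 was the unique leader. Since the weights are at least one and the estimates never decrease,

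$$\min_j\hat L_{t,j}\ge0.99(t-1)-N-N'.$$

This bound is trivial if there is no such round. For large $T$, it follows that

$$\mathbb E\min_j\hat L_{t,j}\ge(t-1)-0.03\tau\qquad(t\le2\tau).\tag{22}$$

Label arms $2,3$ as $a,b$ so that $D=\hat L_b-\hat L_a\ge0$, and define

$$X=\hat L_a+\tfrac13\min\{D,\tau\}=\min\Big\{\tfrac{2\hat L_2+\hat L_3}3,\ \tfrac{\hat L_2+2\hat L_3}3,\ \hat L_2+\tfrac\tau3,\ \hat L_3+\tfrac\tau3\Big\}.$$

By (3), the conditional drift of $X$ is at most $1$.

Suppose $D\le\tau$. Increasing $\hat L_a$ by $y$ raises $X$ by at most $\min\{2y,D+y\}/3$. Increasing $\hat L_b$ by $y$ raises it by at most $\min\{y,\tau\}/3$. The drift is then at most

$$\tfrac23+\tfrac13\min\{w_aD,\ w_b\tau\}.$$

Call a round *slow* if $D\le\tau$ and $\min\{w_aD,w_b\tau\}\le1/4$. A slow round has drift at most $3/4$. Since $X\ge\min_j\hat L_j$, (22) allows at most $0.12\tau$ slow rounds before time $2\tau$ in expectation.

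Now choose $t$ uniformly from $[\tau,2\tau)$. We have the following bounds, the last two by Markov's inequality.

- The round is slow with probability at most $0.12$.
- Arm 2 or arm 3 is more than $\tau$ behind the leader with probability at most $0.06$, by (3) and (22).
- The inequality $1-w_1>2n/\tau$ holds with probability at most $1/2$.

Some state therefore avoids all three events. In that state, arm 1 is the leader, $w_aD>1/4$ and $w_b\tau>1/4$. Since $w_a\le2n/\tau$, we get $D>\tau/(8n)$, and so $\lambda_b\ge(1+\delta)\lambda_a$ with $\delta=1/(8n)$.

Arm 1 loses whenever $r_1\le1$ and $r_a>\lambda_a+1$. Together with (8), this gives

$$S((1+\delta)\lambda_a)\ge w_b>\frac1{4\tau},\qquad(1-S(1))\,S(\lambda_a+1)\le1-w_1\le\frac{2n}\tau.$$

As $T\to\infty$, we thus have $\lambda_a\to\infty$ while $S((1+\delta)\lambda_a)/S(\lambda_a+1)$ stays bounded away from zero. But this ratio equals

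$$\exp\Big(-\int_{\lambda_a+1}^{(1+\delta)\lambda_a}\frac{\alpha(x)}{1+x}\,dx\Big),$$

which tends to zero because $\alpha(x)\to\infty$. This is a contradiction. ∎

### C.3 Proof of Theorem 8

By regularity, $\alpha(x)$ has a limit in $[0,\infty]$. Since $S(x)=\exp(-\int_0^x\frac{\alpha(y)}{1+y}dy)$, all moments are finite exactly when this limit is infinite.

**Necessity.** If all moments are finite, Lemma 7 rules out logarithmic regret. If $\mathbb E\,r=\infty$, apply Lemma 6 with $B=\varepsilon\sqrt T$ for any fixed $\varepsilon\in(0,1)$. The integral diverges as $T\to\infty$, so $\mathrm{Reg}(T)\ge c\sqrt T/\varepsilon$ for large $T$. As $\varepsilon$ is arbitrary, regret $O(\sqrt T)$ is impossible.

**Sufficiency.** Assume condition 2. Then $\alpha(x)$ is continuous with a finite limit, and hence bounded. The derivative of $(1+x)S(x)$ is $(1-\alpha(x))S(x)$, which eventually has a fixed sign. Since the mean is finite, $(1+x)S(x)$ must be eventually non-increasing. It is also continuous and positive, so (5) holds for some $A$.

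Finally, $h^*\le K\int_0^1U=K(1+\mathbb E\,r)$ is bounded uniformly in $T$. Lemma 4 then gives both rates. ∎
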